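# A Sharp Mixing Threshold for Divide-and-Conquer Bayesian Inference in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer Bayesian methods cut a series of $n$ observations into $K$ subsets, analyze the subsets separately, and merge the results. In hidden Markov models, the mixing of the hidden chain is expected to limit $K$, but existing results give only sufficient conditions and assume geometric forgetting. We find the limit for models on general state spaces whose $\beta$-mixing coefficients are $O(t^{-a})$. First, if $0<a<1$ and $K=o(n^{2a/(1+a)})$, then a combination rule that treats the subsets symmetrically recovers the true posterior distribution in total variation, on average over the prior. If $a>1$, then the subset size may diverge arbitrarily slowly. No full-data estimator and no rate of filter forgetting is required. Second, the order $n^{2a/(1+a)}$ is exact. For every $K$ that is not of smaller order, there is a regular model with Gaussian emissions in which every symmetric rule is almost singular with respect to the true posterior distribution for infinitely many $n$. This holds with unlimited computation and communication.

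## 1 Introduction

Posterior computation in a hidden Markov model (HMM) is expensive when the observed series is long. The divide-and-conquer technique spreads this cost over many machines, and its gain grows with the number of subsets. Each cut also discards dependence. Wang and Srivastava (2021) proposed that the mixing of the hidden chain should decide how many cuts are allowed. We determine this relation.

Let $Y_1,\ldots,Y_n$ be observations from an HMM with parameter $\theta$, and let $n=mK$. The methods that we study proceed as follows.

1. Cut the series into consecutive subsets $Y_{[1]},\ldots,Y_{[K]}$ of size $m$.
2. Run the same computation on every subset.
3. Combine the results by a rule that does not depend on the order of the subsets.

We call such methods *symmetric*. Consensus Monte Carlo, density products, Wasserstein barycenters, quantile averages and recentered mixtures are all symmetric (Scott et al., 2016; Neiswanger et al., 2014; Srivastava et al., 2018; Li et al., 2017; Xue and Liang, 2019). Suppose that the $\beta$-mixing coefficients of the hidden chain are $O(t^{-a})$ with $0<a<1$. We show that symmetric methods can recover the true posterior distribution in every regular model of this kind if and only if
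$$K=o\big(n^{2a/(1+a)}\big).\tag{1.1}$$

The closest earlier results are sufficient conditions. Wang and Srivastava (2021) treat finite state spaces, condition each subset on its predecessor, and center the combined distribution at the full-data maximum likelihood estimator. They allow $K=o(\rho^{-m})$, assuming that the prediction filter approaches the stationary law at the rate $\rho^m$. This assumption is very strong. At the true parameter, the expected distance between these two laws is nondecreasing in $m$, so it tends to zero only if the observations are independent.

Ou et al. (2021) study a symmetric method for general time series. Their accuracy of $o(n^{-1/2})$ requires summable mixing coefficients, geometric forgetting of the score, unbiased subset estimators, and $m$ at least of order $n^{1/2}$. The product of the subset likelihoods is the split data likelihood of Rydén (1994), recently used for simulation-based inference by Yan et al. (2026). Fischer (2026) analyzes truncated filters under uniform ergodicity. None of these works shows that a restriction on $K$ is necessary.

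Our first contribution is the sufficiency of (1.1). The usual coupling with independent blocks works when $K\beta(m)\to0$, which holds for $K=o(n^{a/(1+a)})$. We reach the square of this number. The subset scores are close to martingale differences, and only the discrepancy has to be controlled by mixing. The geometric mean of the subset posterior densities attains the exponent in (1.1), and a correction based on clipped scores attains the exact order.

Our second contribution is the converse. We construct an HMM in which rare, long and faint bursts shift the observations. The bursts are easy to see in the ordered series. Once the order of the subsets is forgotten, they cannot be distinguished from a change in $\theta$. The argument bounds the information in the unordered raw subsets, so it applies to all symmetric methods at once.

Several ingredients are classical. We combine the coupling of Berbee (1979) with covariance inequalities as in Rio (2017), and we handle roots of likelihood ratios as in Ibragimov and Has'minskii (1981). The correction is Le Cam's one-step estimator with the clipped scores of Hampel et al. (1986). The converse uses the second moment method (Ingster and Suslina, 2003) for a permutation mixture; see Han and Niles-Weed (2024) for general results on such mixtures. Shocks of random duration are a familiar source of long memory (Parke, 1999).

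## 2 Divide-and-Conquer Bayesian Inference in General HMMs

### 2.1 Setup and Background

Let $\Theta\subset\mathbb R^d$ be a compact box with nonempty interior. Under $P_\theta$, the process $(X_t)_{t\in\mathbb Z}$ is a stationary Markov chain on a Polish space. It has marginal density $r_\theta$ and transition density $q_\theta$ with respect to a fixed measure and a fixed kernel. Given the chain, the $Y_t$ are independent. They take values in a Polish space and have densities $g_\theta(\cdot\mid X_t)$ with respect to a $\sigma$-finite measure $\mu$.

Write $Y_s^t=(Y_s,\ldots,Y_t)$, and let $p_\theta(Y_1^n)$ be the likelihood. For a prior density $\pi$, the true posterior distribution $\Pi_n$ has density proportional to $\pi(\theta)p_\theta(Y_1^n)$. Total variation distances take values in $[0,1]$. The mixing coefficients are
$$\beta_\theta(t)=\|\mathrm{Law}_\theta(X_0,X_t)-\mathrm{Law}_\theta(X_0)\otimes\mathrm{Law}_\theta(X_t)\|_{\rm TV}.$$

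### 2.2 Partitioning Scheme and Subset Posterior Distributions

The $j$th subset is $Y_{[j]}=Y_{(j-1)m+1}^{jm}$. Its posterior density is $\pi_j(\theta)\propto\pi(\theta)\,p_\theta(Y_{[j]})^K$. Limits are taken along a sequence of pairs $(m,K)$ satisfying
$$n=mK,\qquad m\to\infty,\qquad K/\log n\to\infty.\tag{2.1}$$
The last condition serves to suppress distant modes of the split data likelihood.

### 2.3 Combination Schemes

A *rule* maps $(Y_{[1]},\ldots,Y_{[K]})$ to a probability measure $\hat\Pi$ on $\mathbb R^d$. It may be randomized, and it may depend on the model, the prior, $m$ and $K$. It is *symmetric* if permuting its arguments does not change the law of its output. Its risk is
$$\mathcal R_n(\hat\Pi)=\int_\Theta E_\theta\|\hat\Pi-\Pi_n\|_{\rm TV}\,\pi(\theta)\,d\theta .$$

We use two symmetric rules. The *geometric mean* $\hat\Pi^{\rm geo}$ has density proportional to
$$\prod_{j=1}^K\pi_j(\theta)^{1/K}\ \propto\ \pi(\theta)\prod_{j=1}^Kp_\theta(Y_{[j]}).$$
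This is the distribution targeted by density product algorithms.

The *clipped rule* depends on a level $M$. For $x\in\mathbb R^d$, let $[x]_M$ be the projection of $x$ on the centered ball of radius $M$. Define
$$\xi_\theta=m^{-1/2}\nabla\log p_\theta(Y_1^m),\qquad \psi_\theta=[\xi_\theta]_M-E_\theta[\xi_\theta]_M,\qquad B_\theta=E_\theta\big([\xi_\theta]_M\,\xi_\theta^\top\big).$$
Let $\tilde\theta$ be a point of $\Theta\cap n^{-1/2}\mathbb Z^d$ nearest to a maximizer of $\prod_jp_\theta(Y_{[j]})$. Put
$$\hat\theta=\tilde\theta+\frac{1}{K\sqrt m}\,B_{\tilde\theta}^{-1}\sum_{j=1}^K\psi_{\tilde\theta}(Y_{[j]}),\qquad \hat\Pi^{\rm clip}=N_d\{\hat\theta,(nB_{\tilde\theta})^{-1}\}.\tag{2.2}$$
If $B_{\tilde\theta}$ is singular, then it is replaced by the identity matrix. Neither rule evaluates the likelihood of more than $m$ consecutive observations.

## 3 Theoretical Properties

### 3.1 Setup

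We make the following assumptions.

- $(A_1)$ (Smoothness.) The emission densities are positive, and the sets $\{r_\theta>0\}$ and $\{q_\theta>0\}$ do not depend on $\theta$. On their supports, $\log r_\theta$, $\log q_\theta$ and $\log g_\theta$ are twice continuously differentiable in $\theta$. The integrals that normalize these densities, and those that define $p_\theta$, are twice continuously differentiable under the integral sign.
- $(A_2)$ (Moments.) The first two derivatives of $\log r_\theta(X_0)$ and of $\log\{q_\theta(X_0,X_1)g_\theta(Y_1\mid X_1)\}$ have moments of all orders under $P_\theta$. Each moment is bounded over $\Theta$.
- $(A_3)$ (Mixing.) There is an $a>0$ such that $\beta_\theta(t)=O(t^{-a})$ for each $\theta$.
- $(A_4)$ (Identifiability.) Distinct parameters give distinct laws of $(Y_t)$. At interior points of $\Theta$, the matrix $I(\theta)=\lim_n n^{-1}\mathrm{Var}_\theta\{\nabla\log p_\theta(Y_1^n)\}$ is nonsingular.
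- $(A_5)$ (Prior.) The density $\pi$ is continuous and does not vanish on $\Theta$.

Assumptions $(A_1)$–$(A_3)$ place no condition on the filter. They allow noncompact state spaces and unbounded ratios of emission densities, as in Gaussian HMMs and stochastic volatility models.

Fix an interior point $\theta_0$, and write $P_0=P_{\theta_0}$, $I_0=I(\theta_0)$ and $\Delta_n=n^{-1/2}\nabla\log p_{\theta_0}(Y_1^n)$. We need the local expansion of the full likelihood as a benchmark. Such expansions are classical under geometric forgetting (Bickel and Ritov, 1996; Bickel et al., 1998; Jensen and Petersen, 1999; Douc et al., 2004). Those results do not cover $(A_3)$, so we include a proof.

**Proposition 3.1.** *If $(A_1)$–$(A_3)$ hold, then the limit $I_0$ exists, $\Delta_n$ converges in law to $N_d(0,I_0)$ under $P_0$, and for every $h\in\mathbb R^d$,*
$$\log\frac{p_{\theta_0+h/\sqrt n}(Y_1^n)}{p_{\theta_0}(Y_1^n)}=h^\top\Delta_n-\tfrac12h^\top I_0h+o_{P_0}(1).$$

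### 3.2 Main Results

Define the critical number of subsets and the limiting normal distribution by
$$K_*=\begin{cases}n^{2a/(1+a)},&0<a<1,\\ n,&a>1,\end{cases}\qquad\quad \Phi_n=N_d\{\theta_0+n^{-1/2}I_0^{-1}\Delta_n,\ (nI_0)^{-1}\}.$$
The first theorem shows that nothing is lost asymptotically below $K_*$.

**Theorem 3.1.** *Assume $(A_1)$–$(A_5)$ with $a\ne1$, and (2.1).*

*(i) If $K=o(K_*)$ and $M=\min\{(K_*/K)^{1/4},\log K\}$, then $\|\hat\Pi^{\rm clip}-\Phi_n\|_{\rm TV}\to0$ in $P_0$-probability for every interior $\theta_0$, and $\mathcal R_n(\hat\Pi^{\rm clip})\to0$.*

*(ii) Both conclusions hold for $\hat\Pi^{\rm geo}$ if $a>1$, or if $a<1$ and $K\le n^\kappa$ for some $\kappa<2a/(1+a)$.*

For $a>1$, and in particular under geometric mixing, the only upper restriction on $K$ is $m\to\infty$. The proof also shows that the distance to $\Pi_n$ tends to zero in $P_0$-probability at every interior $\theta_0$ where $\Pi_n$ contracts at the rate $n^{-1/2}$.

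The second theorem shows that $K_*$ cannot be improved.

**Theorem 3.2.** *Let $0<a<1$, assume (2.1), and suppose that $\limsup K/K_*>0$. For every $\varepsilon>0$, there is an HMM satisfying $(A_1)$–$(A_4)$ with this $a$ such that, for every prior satisfying $(A_5)$,*
$$\limsup_n\ \inf_{\hat\Pi\ {\rm symmetric}}\mathcal R_n(\hat\Pi)\ \ge\ 1-\varepsilon .$$
*The model has a countable state space, Gaussian emissions, a scalar location parameter, and $I(\theta)\ge1/2$.*

The two theorems give a zero–one law. For $0<a<1$, with the supremum taken over all models and priors satisfying $(A_1)$–$(A_5)$,
$$\sup\ \limsup_n\ \inf_{\hat\Pi\ {\rm symmetric}}\mathcal R_n(\hat\Pi)=\begin{cases}0,&K=o(n^{2a/(1+a)}),\\1,&\text{otherwise.}\end{cases}$$
Equivalently, the subset size must be of larger order than $n^{(1-a)/(1+a)}$. For example, $K\asymp n^{1/2}$ is safe in all these models exactly when $a>1/3$.

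## 4 An HMM with Rare Bursts

We now describe the model behind Theorem 3.2. Fix constants $\lambda,L\ge1$ and rapidly increasing sample sizes $n_1<n_2<\cdots$. Put
$$T_k=\lceil Ln_k^{1/(1+a)}\rceil,\qquad \varrho_k=\lambda/n_k,\qquad\sigma_k=\sqrt{n_k}/T_k.\tag{4.1}$$
Independently for each $k$ and $t$, a *burst of level $k$* starts at time $t$ with probability $\varrho_k$. It covers the times $t,\ldots,t+T_k-1$. For $\theta\in[-1,1]$ and independent standard normal errors $e_t$, the observations are
$$Y_t=\theta+\sum_k\sigma_k\,1\{\text{a burst of level }k\text{ covers }t\}+e_t.\tag{4.2}$$
The hidden state $X_t$ lists the levels and ages of the bursts that cover $t$.

The threshold can be read from (4.1). A sample of size $n=n_k$ contains about $\lambda$ bursts of level $k$, and each one moves the sample mean by $n^{-1/2}$. In the ordered series, a burst is conspicuous because $T_k\sigma_k^2\to\infty$. Within one subset, its squared signal-to-noise ratio is only $m\sigma_k^2\le K_*/(L^2K)$. When this number is small, the shuffled subsets reveal the total shift but not the fact that it came from a few of them. Appendix C makes this precise.

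## 5 Discussion

The threshold is a worst-case statement over a mixing class, and a particular slowly mixing model may tolerate more subsets. The failure in Theorem 3.2 occurs along a subsequence of sample sizes. For $a=1$, Theorem 3.1 with a smaller exponent covers $K\le n^{\kappa}$ for every $\kappa<1$, but we have not found the exact order. We also have not analyzed the Monte Carlo error in implementing the rules.

Some restriction on the rules is needed in Theorem 3.2, because a rule that receives time-labelled or overlapping raw subsets can rebuild the series. In particular, the theorem does not apply to the overlapping scheme of Wang and Srivastava (2021). It shows that, at or beyond $K_*$, a generally valid method must use information about the order of the subsets.

## Appendix A. Proofs of Proposition 3.1 and Technical Lemmas

### A.1 Preliminaries

In Appendices A and B, the symbols $P$, $E$, $\|\cdot\|_p$ and $\beta$ refer to $\theta_0$, and $\xi=\xi_{\theta_0}$. Positive constants $c,C$ do not depend on $m$ or $K$. A *block function* $f$ is a function of $(X_0^m,Y_1^m)$. Its value at $(X_{(j-1)m}^{jm},Y_{[j]})$ is denoted by $f_j$.

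By the Markov property, $\beta(t)$ is also the mixing coefficient between the past of $(X,Y)$ up to time $0$ and its future from time $t$. We use three standard facts.

- **Covariance** (Davydov, 1968). For $k\ge1$ and $2<p\le\infty$, $|\mathrm{Cov}(f_j,f_{j+k+1})|\le C\|f\|_p^2\,\beta(km)^{1-2/p}$.
- **Coupling** (Berbee, 1979). Collect the blocks into consecutive groups of $G$, the last possibly shorter. On an enlarged space, the groups have copies with the same marginal laws such that the odd-numbered copies are independent and the even-numbered copies are independent. All copies equal the originals outside an event of probability at most $(K/G)\beta(Gm)$.
- **Morrey's inequality.** If $F$ is a random $C^1$ function on a cube $Q\subset\mathbb R^d$ of side $s$, and $p>d$, then $\|\sup_QF-\inf_QF\|_p\le Cs\sup_{u\in Q}\|\nabla F(u)\|_p$.

### A.2 Technical Lemmas

**Lemma A.1.** *Let $f$ be a centered block function.*

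*(i) For all $m,K\ge1$, $\|K^{-1}\sum_jf_j\|_2\le CK^{-c}\|f\|_4$.*

*(ii) Let $p\le\infty$ be sufficiently large. Put $\gamma_p=n^{1/p}K/K_*$ if $a<1$, and $\gamma_p=K/K_*$ if $a>1$. For every $A\ge1$, there is an event $\mathcal E$, not depending on $f$, such that $P(\mathcal E^c)\le C/A$ and*
$$E\Big(\Big|K^{-1/2}\sum_jf_j\Big|^21_{\mathcal E}\Big)\le C\big(\|f\|_2^2+A\gamma_p\|f\|_p^2\big).$$

*Proof.* A sum of $l\le G$ consecutive $f_j$ has second moment at most
$$Cl\Big\{\|f\|_2^2+\|f\|_p^2\sum_{1\le k<G}(km)^{-a'}\Big\},\qquad a'=a(1-2/p).\tag{A.1}$$
Taking $G=K$ and $p=4$ gives (i). If $a'>1$, then the sum in (A.1) is at most $C/m$. This gives (ii) for $a>1$, with $\mathcal E$ the whole space.

For $a<1$, let $\tau=n^{1/(1+a)}$ and $G=\lceil A\tau/m\rceil$. Let $\mathcal E$ be the event that the coupling succeeds. Then $P(\mathcal E^c)\le Cn(Gm)^{-1-a}\le C/A$. Since $\tau^{1-a}/m=K/K_*$ and $\tau^{2a/p}\le n^{1/p}$, the sum in (A.1) is at most $C(A\tau)^{1-a'}/m\le CA\gamma_p$. Add the variances of the odd copies, and then those of the even copies. ∎

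For $u\in U=\sqrt m(\Theta-\theta_0)$, $\theta=\theta_0+u/\sqrt m$ and finite $p\ge2$, define
$$w(u)=\{p_\theta(Y_1^m)/p_{\theta_0}(Y_1^m)\}^{1/p},\qquad R(u)=w(u)-1-u^\top\xi/p .$$

**Lemma A.2.** *Uniformly in $m$ and $u\in U$, we have $E_\theta|\xi_\theta|^p\le C$, $\int|\nabla_u^2p_\theta|\,d\mu^m\le C$, and*
$$\|\nabla w(u)\|_p\le C,\qquad\|w(u)-1\|_p+\|w(u)\xi_\theta-\xi\|_p\le C|u|,\qquad\|R(u)\|_p\le C|u|^2.$$

*Proof.* Let $\ell$ be the log-density of $(X_0^m,Y_1^m)$. Differentiating under the integral gives
$$\nabla\log p_\theta=E_\theta(\nabla\ell\mid Y_1^m),\qquad\nabla^2\log p_\theta=E_\theta(\nabla^2\ell\mid Y_1^m)+\mathrm{Var}_\theta(\nabla\ell\mid Y_1^m).$$
The score $\nabla\ell$ is a sum of martingale differences. By Burkholder's inequality and $(A_2)$, these two expressions have $L^p(P_\theta)$ norms at most $C\sqrt m$ and $Cm$. This proves the first two claims.

Next, $\nabla w=w\xi_\theta/p$ and $\nabla^2w=w\{\xi_\theta\xi_\theta^\top/p^2+\nabla^2\log p_\theta/(pm)\}$. Since $w^p$ is the likelihood ratio, both are bounded in $L^p(P_0)$. Integrate along the segment from $0$ to $u$. ∎

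**Lemma A.3.** *Let $p\ge8$ be an integer, let $m\ge1$ be arbitrary, and let $K\to\infty$. Suppose that block functions $w>0$, $\eta$ and $R$ satisfy*
$$w=1+\frac{\eta}{p\sqrt K}+R,\qquad Ew^p=1,\qquad E\eta=0,\qquad\|\eta\|_p\le C,\qquad\|R\|_p\le C/K.$$
*Then $p\sum_j\log w_j=K^{-1/2}\sum_j\eta_j-\frac12E\eta^2+o_P(1)$.*

*Proof.* Put $z=w-1$. Expanding $E(1+z)^p=1$ gives
$$Ez=-\tfrac{p-1}{2}Ez^2+O(\|z\|_p^3).\tag{A.2}$$
Here $KEz^2=E\eta^2/p^2+o(1)$, $ER=Ez$, and $\sum_j|z_j|^3=o_P(1)$. By Lemma A.1(i), the sums $\sum_jR_j$ and $\sum_jz_j^2$ differ from their means by $o_P(1)$. Substitute these facts in $\log(1+z)=z-z^2/2+O(|z|^3)$. ∎

### A.3 Proof of Proposition 3.1

Step 1 is an analogue for scores of the entropy bounds of Birch (1962). Step 2 uses positivity of the emissions in place of a forgetting rate, in the spirit of van Handel (2009). Step 3 follows the conditioning argument of Le Cam and Yang (1988).

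*Step 1: Reveal the hidden states at the ends of each interval.* Let $\dot\ell_t$ be the gradient of $\log\{q_\theta(X_{t-1},X_t)g_\theta(Y_t\mid X_t)\}$ at $\theta_0$, and let $J=\mathrm{Var}(\dot\ell_1)$. Define
$$S(s,t]=\sum_{s<i\le t}\dot\ell_i,\qquad\bar S(s,t]=E\{S(s,t]\mid X_s,Y_{s+1}^t,X_t\},\qquad v_n=E|\bar S(0,n]|^2.$$
By the Markov property, conditioning also on variables outside the interval does not change $\bar S(s,t]$. Moreover, $\bar S(s,t]$ has conditional mean zero given $(X_i,Y_i)_{i\le s}$.

Partition $(0,n]$ into intervals $\mathcal I_i$ of lengths $l_i$. The variables $\bar S(\mathcal I_i)$ are orthogonal, and $\bar S(0,n]$ is a conditional expectation of their sum. Hence
$$E\Big|\sum_i\bar S(\mathcal I_i)-\bar S(0,n]\Big|^2=\sum_iv_{l_i}-v_n.\tag{A.3}$$
Thus $v_n$ is subadditive, and $v_n/n$ has a limit $v$. The same argument applies to every linear functional of $\bar S$, so $V_n=\mathrm{Var}(\bar S(0,n])/n$ converges to a matrix $V$.

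*Step 2: Show that the two end states can be removed.* Put $W=Y_1^n$, $x=(X_0,X_n)$ and $F(W,x)=n^{-1/2}\bar S(0,n]$. Fix $b\ge1$, and let
$$Z=(X_{-b},Y_{-b+1}^0,X_{n+b},Y_{n+1}^{n+b}),\qquad F'(W,Z)=E(F\mid W,Z).$$
By the Markov property, $F'=n^{-1/2}E\{S(0,n]\mid W,Z\}$. This differs from $n^{-1/2}\bar S(-b,n+b]$ by $O(n^{-1/2})$ in $L^2$. Therefore $E|F|^2$ and $E|F'|^2$ both tend to $v$, and $\|F-F'\|_2\to0$.

Given $(W,x)$, the law of $Z$ is a product $\kappa_x=\kappa^-_{X_0}\otimes\kappa^+_{X_n}$ of kernels that do not depend on $n$. Let $\nu$ be the law of $X_0$, let $\mu_1$ be a probability measure equivalent to $\mu$, and put $\omega=\nu\otimes\mu_1^b$. Because the emission densities are positive, $\kappa_z^\pm$ is equivalent to $P(X_{\pm b}\in\cdot\mid X_0=z)\otimes\mu_1^b$.

Outside a set of $z$ with $\nu$-measure at most $8\beta(b)$, both laws $P(X_{\pm b}\in\cdot\mid X_0=z)$ are within $1/4$ of $\nu$. For such $z$, the absolutely continuous part of $\kappa_z^\pm$ has positive density on a set of $\omega$-measure at least $3/4$. Hence there are $\delta>0$ and a set $\Gamma$ with $\nu(\Gamma^c)\le8\beta(b)+1/b$ such that, for $z\in\Gamma$, each density is at least $\delta$ on a set of $\omega$-measure at least $2/3$. It follows that $\kappa_x\wedge\kappa_{x'}$ has mass at least $\delta^2/9$ whenever $x,x'\in\Gamma^2$.

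Let $x'$ be a conditionally independent copy of $x$ given $W$. Insert $F'(W,Z)$ by the triangle inequality, and integrate $Z$ against $\kappa_x\wedge\kappa_{x'}$. This gives
$$\tfrac{\delta^2}{9}\,E\big[\,|F(W,x)-F(W,x')|\,1\{x,x'\in\Gamma^2\}\big]\le2E|F-F'|\to0 .$$
The excluded event has probability at most $4\nu(\Gamma^c)$, and $F$ is bounded in every $L^p$ with $p<\infty$. Letting $n\to\infty$ and then $b\to\infty$ shows that $F-E(F\mid W)\to0$ in $L^1$, and hence in every such $L^p$.

Finally, $E(F\mid W)$ differs from $\Delta_n$ only by $n^{-1/2}E\{\nabla\log r_{\theta_0}(X_0)\mid W\}$. Therefore
$$\|\Delta_n-n^{-1/2}\bar S(0,n]\|_p\to0\qquad(p<\infty),\tag{A.4}$$
and $I_0$ exists and equals $V$.

*Step 3: Prove the expansion.* Fix $l$, and partition $(0,n]$ into intervals of length $l$, the last possibly shorter. Let $\Delta_n^l=n^{-1/2}\sum_i\bar S(\mathcal I_i)$. By (A.3) and (A.4),
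$$\lim_{l\to\infty}\limsup_{n\to\infty}\|\Delta_n^l-\Delta_n\|_2=0.\tag{A.5}$$
The central limit theorem for stationary ergodic martingale differences gives $\Delta_n^l\Rightarrow N_d(0,V_l)$. Hence $\Delta_n\Rightarrow N_d(0,I_0)$.

Given $W$ and the states at the ends of all the intervals, the variables $S(\mathcal I_i)-\bar S(\mathcal I_i)$ are independent and centered. The ergodic theorem applies to their conditional variances and third moments. By Lyapunov's theorem, the conditional law of $n^{-1/2}S(0,n]-\Delta_n^l$ converges weakly, in probability, to $N_d(0,J-V_l)$. Now average the conditional characteristic functions given $W$ and use (A.5). The conditional law of $n^{-1/2}S(0,n]-\Delta_n$ given $W$ then converges in the same sense to $N_d(0,J-I_0)$.

Let $\mathcal L_n$ be the likelihood ratio of $(X_0^n,Y_1^n)$ at $\theta_0+h/\sqrt n$. By $(A_2)$, the bounds of Lemma A.2 also hold for the densities $r_\theta q_\theta g_\theta$ and $r_\theta$. Apply Lemma A.3 to each of them with $m=1$, and subtract. This gives
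$$\log\mathcal L_n=n^{-1/2}h^\top S(0,n]-\tfrac12h^\top Jh+o_P(1).$$
Both $\mathcal L_n$ and its limit in law have mean one, so $\mathcal L_n$ is uniformly integrable. For fixed $A$, the preceding paragraph yields
$$E(\mathcal L_n\wedge A\mid W)=\int\big(e^{h^\top(\Delta_n+z)-h^\top Jh/2}\wedge A\big)\,N_d(0,J-I_0)(dz)+o_P(1).$$
The observed likelihood ratio is $E(\mathcal L_n\mid W)$. Letting $A\to\infty$ proves the expansion. This ratio is also uniformly integrable. ∎

## Appendix B. Proof of Theorem 3.1

Unless stated otherwise, $p>\max(d,8)$ is a sufficiently large integer. Define
$$\Lambda(h)=\sum_j\log\frac{p_{\theta_0+h/\sqrt n}(Y_{[j]})}{p_{\theta_0}(Y_{[j]})}=p\sum_j\log w_j(h/\sqrt K),\qquad\tilde\Delta=K^{-1/2}\sum_j\xi_j .$$

*Step 1: Compare the subset scores with the full score.* Consider the block function $D=m^{-1/2}\bar S(0,m]$. The $D_j$ are martingale differences. Since $m\to\infty$, (A.3) and (A.4) give
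$$\|\xi-D\|_p\to0,\qquad\Big\|K^{-1/2}\sum_jD_j-\Delta_n\Big\|_2\to0.\tag{B.1}$$
Lemma A.1(ii), applied to $\xi-D$, shows that $\tilde\Delta-\Delta_n=o_P(1+\gamma_p^{1/2})$.

Under the conditions of part (ii), $\gamma_p$ is bounded for large $p$, so $\tilde\Delta=\Delta_n+o_P(1)$. Under the conditions of part (i), fix $\epsilon\in(0,1)$ and choose $p$ with $n^{1/p}\le K_*^\epsilon$. Since $K\le K_*$ eventually,
$$\gamma_p\le K^\epsilon,\qquad\tilde\Delta=o_P(K^\epsilon).\tag{B.2}$$

*Step 2: Show that $Ew(u)\le1-c\min(1,|u|^2)$ on $U$ for large $m$.* By (A.2) and Lemma A.2,
$$Ew(u)=1-\frac{p-1}{2p^2}\,u^\top\mathrm{Var}(\xi)u+O(|u|^3)\qquad(|u|\le1).$$
Since $\mathrm{Var}(\xi)\to I_0$, the claim holds for $|u|\le\delta_0$ and $m\ge m_0$, with suitable constants $\delta_0$ and $m_0$.

For fixed $\theta$, Jensen's inequality shows that $Ew$ is nonincreasing in the block length. If $\delta_0/\sqrt m\le|\theta-\theta_0|\le\delta_0/\sqrt{m_0}$, then the local bound at block length $\lfloor\delta_0^2/|\theta-\theta_0|^2\rfloor$ gives $Ew\le1-c\delta_0^2/2$. For each $\theta$ with $|\theta-\theta_0|\ge\delta_0/\sqrt{m_0}$, $(A_4)$ gives a block length at which $Ew<1$. Continuity, compactness and monotonicity complete this step.

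*Step 3: Bound the split data likelihood globally.* We show that, with probability tending to one,
$$\Lambda(h)\le h^\top\tilde\Delta-c|h|^2\quad(1\le|h|\le\sqrt K),\qquad\Lambda(h)\le-cK\quad(|h|\ge\sqrt K).\tag{B.3}$$
The inequality $\log w\le w-1$ gives
$$\Lambda(h)\le h^\top\tilde\Delta+p\sum_jR_j(h/\sqrt K).\tag{B.4}$$

For each dyadic $\rho\in[K^{-1/2},1]$, cover the shell $\rho/2\le|u|\le\rho$ by a bounded number of cubes $Q$ that meet it and have side $s\rho$. Here $s$ is a small constant. Lemma A.2 gives $\|\nabla R(u)\|_p\le C|u|$. By Step 2 and Morrey's inequality, $R^Q=\sup_QR$ satisfies $ER^Q\le-c\rho^2$ and $\|R^Q\|_p\le C\rho^2$.

By Lemma A.1(i), $\sum_jR_j^Q\le-cK\rho^2/2$ except on an event whose probability is polynomially small in $K$. There are $O(\log K)$ cubes, so the first bound in (B.3) follows. Morrey's inequality also gives $E\sup_{|u|\le K^{-1/2}}|R(u)|\le C/K$. Thus the last term in (B.4) is $O_P(1)$ uniformly over $|h|\le1$.

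For the second bound, cover $\{u\in U:|u|\ge1\}$ by $O(m^{d/2})$ cubes $Q\subset U$ that meet it and have small fixed side. By Step 2 and Morrey's inequality, $w^Q=\sup_Qw$ satisfies $Ew^Q\le e^{-c}$.

Couple with $G=\lceil K/\log^2n\rceil$, and put $N=K/G$. Then $N\le\log^2n$ and $N/\log n\to\infty$. The coupling fails with probability at most $N\beta(n/N)\to0$. For the copies, use the Cauchy–Schwarz inequality between the odd and even families, independence within each family, and Hölder's inequality within each group. This gives
$$E\prod_j(w_j^Q)^{1/(2G)}\le(Ew^Q)^{K/(2G)}\le e^{-cN/2}.$$
By Markov's inequality, $\sum_j\log w_j^Q\le-cK/2$ for the copies, except with probability $e^{-cN/4}$. A union bound over the cubes proves (B.3).

*Step 4: Prove the normal limit in part (ii).* By Lemma A.3 and Step 1, for each fixed $h$,
$$\Lambda(h)=h^\top\Delta_n-\tfrac12h^\top I_0h+o_P(1).$$
Outside an event of arbitrarily small probability, Step 3 bounds $e^{\Lambda(h)}$ on $|h|\le\sqrt K$ by a fixed integrable function $Ce^{C|h|-c|h|^2}$. Its integral over the rest of $\sqrt n(\Theta-\theta_0)$ is at most $Cn^{d/2}e^{-cK}\to0$.

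Set $\pi=0$ outside $\Theta$. Fubini's theorem and dominated convergence give
$$\int\Big|\pi(\theta_0+h/\sqrt n)e^{\Lambda(h)}-\pi(\theta_0)e^{h^\top\Delta_n-h^\top I_0h/2}\Big|\,dh=o_P(1).$$
The integral of the second term is bounded away from zero. Normalizing proves $\|\hat\Pi^{\rm geo}-\Phi_n\|_{\rm TV}=o_P(1)$.

*Step 5: Prove the normal limit in part (i).* Note that $M\to\infty$ and $M^2\gamma_\infty\to0$. Put $D^M=[D]_M-E([D]_M\mid X_0)$. The variables $D_j-D_j^M$ are martingale differences with $L^2$ norm at most $C/M$.

The centered block function $f=\psi_{\theta_0}-D^M$ satisfies $\|f\|_\infty\le4M$, and $\|f\|_2\to0$ by (B.1). Lemma A.1(ii) with $p=\infty$ and (B.1) now give
$$K^{-1/2}\sum_j\psi_{\theta_0}(Y_{[j]})=\Delta_n+o_P(1).\tag{B.5}$$
This is where clipping removes the factor $n^{1/p}$.

Take $\epsilon=1/(2d+8)$ in (B.2). Any maximizer of $\Lambda$ has $\Lambda\ge0$. By (B.2) and (B.3), with probability tending to one, $\tilde\theta$ belongs to the set $\mathcal N$ of grid points within $K^\epsilon/\sqrt n$ of $\theta_0$. This set has $O(K^{\epsilon d})$ points. For $\theta\in\mathcal N$, the vector $u=\sqrt m(\theta-\theta_0)$ satisfies $|u|\le K^{\epsilon-1/2}$. We need three estimates, uniformly on $\mathcal N$.

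First, Lemma A.2 gives $p_{\theta_0}=p_\theta(1-u^\top\xi_\theta)+O(|u|^2)$ in $L^1(\mu^m)$. Therefore
$$E\psi_\theta=-B_\theta u+O(M|u|^2)=-B_\theta u+o(K^{-1/2}).\tag{B.6}$$

Second, $B_\theta=E_\theta(\xi_\theta\xi_\theta^\top)+O(1/M)$. Lemma A.2 with exponent $2$ gives $E_\theta(\xi_\theta\xi_\theta^\top)=\mathrm{Var}(\xi)+O(|u|)$. Hence $B_\theta\to I_0$.

Third, use Lemma A.2 with exponent $2p$. On the event $w\ge1/2$,
$$|\xi_\theta-\xi|\le2|w\xi_\theta-\xi|+2|w-1|\,|\xi|,$$
and the complementary event has probability at most $C|u|^{2p}$. Clipping is a contraction, so the centered block function $f^\theta=\psi_\theta-\psi_{\theta_0}-E\psi_\theta$ satisfies $\|f^\theta\|_p\le CM|u|$. Lemma A.1(ii) and (B.2) give, for each $A$,
$$\sum_{\theta\in\mathcal N}E\Big(\Big|K^{-1/2}\sum_jf^\theta_j\Big|^21_{\mathcal E}\Big)\le CAM^2K^{\epsilon(d+3)-1}\to0.\tag{B.7}$$

Combining (B.5)–(B.7),
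$$K^{-1/2}\sum_j\psi_{\tilde\theta}(Y_{[j]})=\Delta_n-B_{\tilde\theta}\sqrt n(\tilde\theta-\theta_0)+o_P(1).$$
Substitution in (2.2) cancels the error of $\tilde\theta$ and yields $\sqrt n(\hat\theta-\theta_0)=I_0^{-1}\Delta_n+o_P(1)$. Since $B_{\tilde\theta}\to I_0$ in probability, $\|\hat\Pi^{\rm clip}-\Phi_n\|_{\rm TV}=o_P(1)$.

*Step 6: Compare with the true posterior distribution.* Let $\theta^\dagger$ be the estimator (2.2) computed from $K'=\lfloor\log^2n\rfloor$ subsets of size $\lfloor n/K'\rfloor$. By Step 5, $\sqrt n(\theta^\dagger-\theta)\Rightarrow N_d\{0,I(\theta)^{-1}\}$ under every interior $\theta$.

Draw $\theta$ from the prior, the data from $P_\theta$, and $\theta'$ from $\Pi_n$. The pairs $(\theta,Y_1^n)$ and $(\theta',Y_1^n)$ have the same law. Thus
$$\Pr(\sqrt n|\theta'-\theta|>A)\le2\Pr(\sqrt n|\theta^\dagger-\theta|>A/2),\tag{B.8}$$
and $\sqrt n(\theta'-\theta)$ is tight.

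Let $\mathcal B$ be the ball of radius $A/\sqrt n$ about an interior $\theta_0$. The likelihood ratios in Proposition 3.1 are uniformly integrable and have mean one. On events where $\Delta_n$ is bounded, their expansion therefore holds in $L^1$ and can be integrated over $|h|\le A$. So the distance between $\Pi_n(\cdot\mid\mathcal B)$ and $\Phi_n(\cdot\mid\mathcal B)$ is $o_P(1)$, and
$$E\|\Pi_n-\Phi_n\|_{\rm TV}\le E\Pi_n(\mathcal B^c)+E\Phi_n(\mathcal B^c)+o(1).$$
Integrate over $\theta_0$ against the prior, and let $n\to\infty$ and then $A\to\infty$. The first term vanishes by (B.8), and the others vanish by dominated convergence. Steps 4 and 5 now imply that both risks tend to zero. ∎

## Appendix C. Proof of Theorem 3.2

Pass to a subsequence along which $K\ge c_0K_*$ for some $c_0>0$. The sample sizes $n_k$ in (4.1) will be chosen from this subsequence. Put $\delta=1/(c_0L^2)$, and take $L$ large enough that $\delta\le1$. By the *shuffled subsets* we mean the subsets after a uniformly random permutation.

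### C.1 Adding One Level

Fix levels $1,\ldots,k-1$, which we call the *background*. Add a level with parameters $(T,\varrho,\sigma)$ given by (4.1) for the sample size $n$. Let $Q_\theta$ be the law of the shuffled subsets in this model. Let $Q_\theta^0$ be their law when the new level is replaced by the constant $N/\sqrt n$, where $N$ is an independent Poisson variable with mean $\lambda$.

**Lemma C.1.** *For every fixed background,*
$$\limsup_n\ \sup_\theta\|Q_\theta-Q_\theta^0\|_{\rm TV}\le \alpha(\lambda,\delta):=E\min\Big\{1,\sqrt{2\delta N}+\sqrt{e^{\delta N^2}-1}\Big\}.$$

The bound does not depend on the background, and it tends to zero as $\delta\to0$ with $\lambda$ fixed.

*Proof. Step 1: Reduce to whole subsets.* The number of new bursts starting in $[1,n]$ converges in total variation to the Poisson law, and we also denote it by $N$. Since $T/n\to0$, with probability tending to one the new bursts that meet $[1,n]$ are disjoint and contained in it. Condition on such a configuration.

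Let $\mathcal C$ be the set of indices of subsets that are contained in a burst, and put $f=|\mathcal C|/K$. Then
$$NT-2Nm\le m|\mathcal C|\le NT,\qquad s:=m\sigma^2=\frac{n^2}{KT^2}\le\delta.\tag{C.1}$$
Delete the effect of the new bursts outside these subsets. This changes the Gaussian mean vector by at most $\sqrt{2\delta N}$ in Euclidean norm, so it costs at most that much in total variation.

The $j$th subset is now $W_j+V_j$, where $V_j$ is the contribution of the background and
$$W_j=(\theta+\sigma1\{j\in\mathcal C\})\mathbf 1+e_{[j]} .$$
Here $\mathbf 1\in\mathbb R^m$ is the vector of ones.

*Step 2: Remove the dependence in the background.* The background is a finite-state Markov chain. Define the *type* of subset $j$ to be the pair of its states at times $(j-1)m$ and $jm$. Given all the types, the $V_j$ are independent, and the law of each depends only on its type.

Let $\varpi$ be a uniformly random permutation that preserves types. The multiset $\{W_j+V_j\}$ equals $\{W_{\varpi(j)}+V_{\varpi(j)}\}$, which has the same law as $\{W_{\varpi(j)}+V_j\}$. Adding the $V_j$ and shuffling cannot increase total variation. It is therefore enough to compare $(W_{\varpi(j)})_j$, given the types, with a Gaussian vector of constant mean.

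Let $K_i$ be the number of subsets of type $i$, and let $b_i$ of them belong to $\mathcal C$. Summing over the types that occur,
$$\sum_i\frac{b_i^2}{K_i}=f^2K+\Xi,\qquad\Xi=\sum_i\frac{(b_i-fK_i)^2}{K_i}.$$

Once $m$ exceeds all the burst lengths in the background, its states at multiples of $m$ are independent. The types then form a stationary $1$-dependent sequence with a fixed law, independent of $\mathcal C$. Thus $K_i/K$ tends in probability to a positive constant for each possible type. Also,
$$b_i-fK_i=\sum_j(1\{j\in\mathcal C\}-f)\,1\{j\text{ has type }i\}$$
has conditional mean zero and conditional variance at most $3fK$. Since $f\le NT/n$, it follows that $\Xi\to0$ in probability.

*Step 3: Compute the second moment.* Under $\varpi$, the set $\mathcal C$ becomes a union of independent uniform subsets of the type classes, with sizes $b_i$. Let $\mathcal C'$ and $\mathcal C''$ be independent copies of this random set. The $\chi^2$ divergence of $(W_{\varpi(j)})_j$ from $((\theta+\sigma f)\mathbf 1+e_{[j]})_j$ satisfies
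$$1+\chi^2=E\exp\Big[s\sum_j(1\{j\in\mathcal C'\}-f)(1\{j\in\mathcal C''\}-f)\Big]=E\exp\{s(|\mathcal C'\cap\mathcal C''|-f^2K)\}.$$

The overlap is a sum of independent hypergeometric variables with total mean $f^2K+\Xi$. A hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4). Using $e^s-1\le s+s^2$ for $0\le s\le1$, we obtain
$$1+\chi^2\le\exp\{(s+s^2)(f^2K+\Xi)-sf^2K\}\le\exp(\delta N^2+2\Xi).$$
The last inequality uses $sf^2K\le N^2$, which follows from (C.1). The total variation distance is at most $\sqrt{\chi^2}$.

Finally, replace the constant $\sigma f$ by $N/\sqrt n$. By (C.1), this changes the mean vector by at most $2N\sqrt{s/K}$ in norm, which tends to zero. Averaging the bounds over the bursts and the types proves the lemma. ∎

### C.2 Construction of the Model

**Lemma C.2.** *For every $H\ge1$ and $\eta>0$, one can choose $\lambda$, $L$ and $(n_k)$ so that (4.2) satisfies $(A_1)$–$(A_4)$ with $I(\theta)\ge1/2$ and has the following property. For $n=n_k$, $k$ large, and every integer $|h|\le H$, the laws of the shuffled subsets under $\theta$ and $\theta+h/\sqrt n$ are within $\eta$ in total variation.*

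*Proof. Step 1: Make nearby parameters indistinguishable.* The Poisson law is unimodal and its largest atom is at most $\lambda^{-1/2}$. Shifting it by an integer $h$ therefore costs at most $|h|/\sqrt\lambda$ in total variation. Consequently,
$$\|Q^0_\theta-Q^0_{\theta+h/\sqrt n}\|_{\rm TV}\le H/\sqrt\lambda .$$
Choose $\lambda$ with $H/\sqrt\lambda\le\eta/2$, and then $L$ with $\alpha(\lambda,\delta)<\eta/8$.

Set $n_0=T_0=0$. Choose $n_k$ successively, so large that the distance in Lemma C.1 is at most $\eta/8$, that $T_k\ge2T_{k-1}$, and that $\varrho_k(n_{k-1}+T_k)\le2^{-k}$. Step 3 adds one more requirement. The probability that a burst of level above $k$ meets $[1,n_k]$ is then at most $2^{-k}$. The distance in the statement is thus at most $\eta/2+\eta/4+2^{1-k}$.

*Step 2: Verify smoothness and mixing.* By (4.1), $\varrho_k\le\lambda(2L)^{1+a}T_k^{-1-a}$. Hence $\sum_k\varrho_kT_k<\infty$, and only finitely many bursts cover a given time. So $(X_t)$ is a stationary Markov chain on a countable set.

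Removing from $X_t$ the bursts that started by time $0$ gives a variable independent of $X_0$. Therefore
$$\beta(t)\le2\sum_{k:\,T_k>t}\varrho_kT_k=O(t^{-a}).$$
The hidden chain does not depend on $\theta$, and the emissions form a Gaussian location family. This gives $(A_1)$, $(A_2)$ and identifiability.

*Step 3: Show that the ordered series retains its information.* Let $i_k(t)$ be the Fisher information per observation in $Y_1^t$ when only levels $1,\ldots,k$ are present, for $0\le k\le\infty$. It does not depend on $\theta$, and $\iota_k=\lim_ti_k(t)$ exists by Proposition 3.1. With $\bar e=t^{-1/2}\sum_{s=1}^te_s$,
$$i_k(t)=1-E\{\bar e-E(\bar e\mid Y_1^t)\}^2,\qquad i_0(t)=1.$$

Suppose that two of these models give the same $Y_1^t$ outside an event of probability $\zeta$ that is independent of the errors. Clip the optimal predictor of $\bar e$ in one model at $\zeta^{-1/4}$, and use it in the other. Since $E\bar e^4=3$, clipping adds at most $3\sqrt\zeta$ to the mean squared error. The exceptional event adds at most $4\sqrt\zeta$. The two values of $i(t)$ therefore differ by at most $7\sqrt\zeta$.

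In the model with $k$ levels, stretches of length $t$ separated by gaps of length $T_k$ are independent. Additivity and monotonicity of information give $\iota_k\ge i_k(t)\,t/(t+T_k)$. Take $t_k=\lceil T_k^{1+a/2}\rceil$. A burst of level $k$ meets $[1,t_k]$ with probability $O(T_k^{-a/2})$, so
$$\iota_k\ge\big\{i_{k-1}(t_k)-O(T_k^{-a/4})\big\}\frac{t_k}{t_k+T_k}.$$
With the earlier levels fixed, the right side tends to $\iota_{k-1}$ as $n_k\to\infty$. Starting from $\iota_0=1$, we may therefore require inductively that $i_{k-1}(t_k)>1/2$ and $\iota_k>1/2$.

The probability that any burst of level at least $k$ meets $[1,t_k]$ is also $O(T_k^{-a/2})$. Hence $i_\infty(t_k)\ge1/2-o(1)$, and $I(\theta)=\iota_\infty\ge1/2$. ∎

### C.3 Bound on the Risk

Fix positive integers $A$ and $J$, and $\eta>0$. Take the model of Lemma C.2 with $H=3AJ$, and let $n=n_k\to\infty$. Draw $\theta$ from the prior and the data from $P_\theta$. Then draw $\theta'$ from $\Pi_n$ and $\theta''$ from the output of a symmetric rule $\hat\Pi$. By the definition of total variation,
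$$\mathcal R_n(\hat\Pi)\ge\Pr(\sqrt n|\theta'-\theta|\le A)-\Pr(\sqrt n|\theta''-\theta|\le A).$$
By (B.8) and $I(\theta)\ge1/2$, the first probability is at least $1-16/A^2-o(1)$.

For the second probability, fix $\vartheta\in[-1,1-H/\sqrt n]$ and put $\vartheta_i=\vartheta+3Ai/\sqrt n$ for $1\le i\le J$. Because the rule is symmetric, the law of $\theta''$ depends on the parameter only through the law of the shuffled subsets. The events $\{\sqrt n|\theta''-\vartheta_i|\le A\}$ are disjoint, so Lemma C.2 gives
$$\frac1J\sum_{i=1}^JP_{\vartheta_i}(\sqrt n|\theta''-\vartheta_i|\le A)\le\eta+\frac1J\sum_{i=1}^JP_\vartheta(\sqrt n|\theta''-\vartheta_i|\le A)\le\eta+\frac1J .$$
Integrate over $\vartheta$ against $\pi$. Translating $\pi$ by $O(n^{-1/2})$ changes it by $o(1)$ in $L^1$. Hence the second probability is at most $\eta+1/J+o(1)$, uniformly over symmetric rules. Therefore
$$\liminf_k\ \inf_{\hat\Pi\ {\rm symmetric}}\mathcal R_{n_k}(\hat\Pi)\ge1-\frac{16}{A^2}-\frac1J-\eta .$$
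Choosing $A$ and $J$ large and $\eta$ small completes the proof. ∎
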